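\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,bbm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{mainagain}{Theorem 2}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mm}{\mathbbm{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Concentration of Data Encoding from Two Unbiased Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational quantum algorithms often load classical data as the rotation angles
of a circuit. Li, Ye, Zhao and Wang proved that, for independent Gaussian data,
the average encoded state approaches the maximally mixed state exponentially
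fast in the circuit depth. Their proof expands the state in the Pauli basis and
estimates the singular values of transition matrices. We give a shorter proof of
the same bound that needs neither step. A column of random rotations shrinks the
off-diagonal entries of a matrix in its own eigenbasis, and the diagonal parts
of a traceless matrix in two unbiased bases are orthogonal. One line combines
these facts into the required contraction. The proof is self-contained, allows
arbitrary entangling unitaries, and also covers non-Gaussian data.
\end{abstract}

\section{Introduction}

A quantum model can learn from classical data only after the data have been
turned into quantum states. On near-term devices this is commonly done with a
\textit{parameterized quantum circuit} (PQC) whose rotation angles are the input
features. When there are many features and few qubits, the encoding circuit has
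to be deep.

Li, Ye, Zhao and Wang~\cite{LYZW} showed that this depth has a price. Their main
theorem concerns $n$ qubits, $D$ encoding layers and independent Gaussian
features of variance at least $\sigma^2$. It bounds the R\'enyi-2 divergence of
the average encoded state from the maximally mixed state by
$\log(1+(2^n-1)\e^{-D\sigma^2})$. Deep encoding therefore makes the average
states of different data classes almost indistinguishable.

The proof in~\cite{LYZW} groups the rotations of a layer by qubit. The three
rotations on one qubit do not commute, so the proof computes their joint action
on the Pauli matrices, which has nine trigonometric entries, and factors it to
bound its singular values. It then passes to tensor products, tabulates the
action of CNOT and CZ, and controls the resulting matrix product with two
eigenvalue lemmas.

In this work we group the rotations by column. The $n$ rotations in a column are
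simultaneously diagonal, so their average acts on a matrix entry by entry, and
none of the computations above arises. Our contributions are the following:
\begin{itemize}
\item We prove the main theorem of~\cite{LYZW} with exactly the original bound.
The only tools are the Gaussian characteristic function and Pythagoras' theorem.
\item We note that the same proof works under a condition on characteristic
functions alone, and that the bound is optimal under this condition.
\end{itemize}

\paragraph{Related Work}
The only other proof of the theorem that we know is by Wang, Tao and
Wu~\cite[Theorem~3.1]{WTW}. They already allow arbitrary gates between layers,
and they too follow the vector of Pauli coefficients. A similar concentration
under Pauli noise was proved in~\cite{NIBP}.

Our two ingredients are known, and we reprove both. Gaussian fluctuation of an
angle is the textbook model of dephasing~\cite[Sec.~8.3.6]{NC}; see~\cite{IMF}
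for its use in variational circuits. The orthogonality associated with mutually
unbiased bases goes back to~\cite{Ivanovic,WF}, and our
Eq.~\eqref{eq:unbiased} is equivalent to the two-basis case of an inequality of
Wu, Yu and M{\o}lmer~\cite[Theorem~1]{WYM}, which builds on~\cite{Larsen}.
Randomizing in one basis and then in another is also the idea behind the quantum
expanders of~\cite{BT} and the unitary designs of~\cite{NHMW}. What we add is
the observation that these ingredients give the bound of~\cite{LYZW} directly
and without loss.

\subsection{Background}

\paragraph{Quantum Basics}
An $n$-qubit state is a positive semidefinite $2^n\times2^n$ matrix of trace
one, and $\mm\equiv I/2^n$ is the maximally mixed state. We equip Hermitian
matrices with the inner product $\Tr(MN)$ and the Frobenius norm
$\|M\|^2\equiv\Tr(M^2)$. In any orthonormal basis, $\|M\|^2$ is the sum of the
squared moduli of the entries of $M$.

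For a Pauli matrix $P\in\{Y,Z\}$, the \textit{$P$-basis} consists of the product
vectors $\ket{a_P}$, $a\in\{0,1\}^n$, whose $j$-th factor is a unit eigenvector
of $P$ with eigenvalue $(-1)^{a_j}$. These factors are $\ket0,\ket1$ for $Z$ and
$(\ket0\pm i\ket1)/\sqrt2$ for $Y$. Hence the two bases are
\textit{mutually unbiased}:
\begin{align}\label{eq:overlap}
|\langle a_Y|b_Z\rangle|^2=2^{-n}\qquad\text{for all }a,b.
\end{align}
We write $M_P\equiv\sum_a\bra{a_P}M\ket{a_P}\,\ket{a_P}\bra{a_P}$ for the
diagonal part of $M$ in the $P$-basis. It is orthogonal to the off-diagonal part
$M-M_P$.

\paragraph{Quantum Divergence}
The Petz--R\'enyi divergence of order two is
$D_2(\rho\|\tau)\equiv\log\Tr(\rho^2\tau^{-1})$, with the logarithm in base two.
Since $\|\rho-\mm\|^2=\Tr(\rho^2)-2^{-n}$, we have
\begin{align}\label{eq:divergence}
D_2(\rho\|\mm)=\log\left(1+2^n\|\rho-\mm\|^2\right).
\end{align}

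\paragraph{Parameterized Quantum Circuit}
Let $R_P(\theta)\equiv\e^{-i\theta P/2}$. A \textit{$P$-column} with angle
vector $\bm\theta\in\mathbb R^n$ is the unitary $\bigotimes_{j=1}^nR_P(\theta_j)$.
The circuit of~\cite{LYZW} encodes $\bm x\in\mathbb R^{3nD}$ as
$\rho(\bm x)\equiv\ket{\bm x}\bra{\bm x}$, where
\begin{align}\label{eq:circuit}
\ket{\bm x}\equiv L_DE_{D-1}L_{D-1}\cdots E_1L_1\ket0^{\otimes n},
\qquad
L_d\equiv\bigotimes_{j=1}^nR_Z(x_{j,d,3})R_Y(x_{j,d,2})R_Z(x_{j,d,1}).
\end{align}
Thus each layer $L_d$ of $U3$ gates is a $Z$-column, then a $Y$-column, then
another $Z$-column. The entangling blocks $E_d$ may be any fixed $n$-qubit
unitaries.

\section{Main Results}

\subsection{A Warm-up Case}

The mechanism is easiest to see for uniformly distributed angles. This case is
well known and serves only as motivation.

\begin{prop}\label{prop:uniform}
If the entries of $\bm x$ are independent and uniform on $[0,2\pi)$, then
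$\E[\rho(\bm x)]=\mm$ for every $D\ge1$.
\end{prop}

\begin{proof}
In the $P$-basis, a $P$-column fixes the diagonal of a state and multiplies each
off-diagonal entry by a uniformly random phase. So the average state after the
last $Y$-column is diagonal in the $Y$-basis. By Eq.~\eqref{eq:overlap}, all its
diagonal entries in the $Z$-basis equal $2^{-n}$, and averaging over the final
$Z$-column erases the other entries.
\end{proof}

\subsection{General Case}

Gaussian angles shrink the off-diagonal entries without erasing them. This is
enough to obtain the main theorem of Li, Ye, Zhao and Wang.

\begin{thm}\label{thm:main}
\textbf{(Data Encoding Concentration \cite[Theorem~2]{LYZW})}
Let the features $x_{j,d,k}\sim\mathcal N(\mu_{j,d,k},\sigma_{j,d,k}^2)$ be
independent, with arbitrary means and with $\sigma_{j,d,k}\ge\sigma\ge0$. For
any choice of the unitaries $E_d$ in Eq.~\eqref{eq:circuit}, the average state
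$\bar\rho\equiv\E[\rho(\bm x)]$ satisfies
\begin{align}\label{eq:main}
D_2(\bar\rho\|\mm)\le\log\left(1+(2^n-1)\e^{-D\sigma^2}\right).
\end{align}
\end{thm}

By Eq.~\eqref{eq:divergence}, it suffices to show that each layer multiplies the
squared distance from the average state to $\mm$ by at most $\e^{-\sigma^2}$. A
single column cannot guarantee this, because it leaves its own diagonal
untouched. However, the parts left untouched by the $Y$-column and by the
following $Z$-column are orthogonal, so the two columns together do guarantee
it. The complete proof is in Appendix~\ref{app:main}.

\section{Applications to Other Data Distributions}

Gaussianity enters the proof only through one estimate of a characteristic
function. Taking that estimate as the hypothesis gives the following statement.

\begin{prop}\label{prop:general}
Let $r\in[0,1]$, and let the angle vectors of the $3D$ columns in
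Eq.~\eqref{eq:circuit} be independent of one another. Suppose that the angle
vector $\bm\theta$ of each of the last two columns of every layer satisfies
\begin{align}\label{eq:condition}
\left|\E\,\e^{i\bm v\cdot\bm\theta}\right|^2\le r
\qquad\text{for all nonzero }\bm v\in\{-1,0,1\}^n.
\end{align}
Then $D_2(\bar\rho\|\mm)\le\log(1+(2^n-1)r^D)$. For every $n$, $D$ and $r$,
equality holds for some such distribution and circuit.
\end{prop}

Condition~\eqref{eq:condition} holds for independent features of any
distribution with $|\E\,\e^{i\theta_j}|^2\le r$. It also permits correlations
within a column: a Gaussian vector with covariance $\Sigma\succeq\sigma^2I$ has
$|\E\,\e^{i\bm v\cdot\bm\theta}|^2=\e^{-\bm v^\top\Sigma\bm v}\le\e^{-\sigma^2}$.
Setting the angles of each first column to zero recovers the variant with two
rotations per gate noted in~\cite{LYZW}. The proof is in
Appendix~\ref{app:general}.

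\section{Discussion}

We have derived the concentration of data encoding from the fact that
consecutive columns dephase in mutually unbiased bases. The means of the
features contribute only phases, and the entangling blocks preserve the norm, so
neither has to be tracked. Any two distinct Pauli axes can replace $Y$ and $Z$,
which covers the other Euler decompositions of $U3$. Encodings with a single
rotation axis lie outside Theorem~\ref{thm:main}, and we do not treat them. The
equality case of Proposition~\ref{prop:general} shows that any improvement of
the factor $2^n-1$ for independent Gaussian data must use more than
condition~\eqref{eq:condition}.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{mainagain}
For independent Gaussian features of variance at least $\sigma^2$, the circuit
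in Eq.~\eqref{eq:circuit} gives
$D_2(\bar\rho\|\mm)\le\log(1+(2^n-1)r^D)$, where $r\equiv\e^{-\sigma^2}\le1$.
\end{mainagain}

\paragraph{Outline of Proof.}
We \textbf{1)} bound the effect of one column, \textbf{2)} compare the diagonals
in the two bases, and \textbf{3)} combine the two inequalities along the circuit.

\begin{proof}
\textbf{1) One column.}
Let $V$ be a $P$-column of the circuit, with angle vector $\bm\theta$. For a
fixed Hermitian matrix $M$, put $M'\equiv\E[VMV^\dagger]$. In the $P$-basis, $V$
equals $\operatorname{diag}(\e^{ia\cdot\bm\theta})$ up to a global phase. So the
$(a,b)$ entry of $M'$ is that of $M$ times $\E\,\e^{i(a-b)\cdot\bm\theta}$. This
factor is $1$ for $a=b$, while for $a\ne b$,
\begin{align}\label{eq:gaussian}
\left|\E\,\e^{i(a-b)\cdot\bm\theta}\right|^2
=\prod_{j:\,a_j\ne b_j}\e^{-\Var(\theta_j)}\le r.
\end{align}
Summing the squared moduli of the entries gives
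\begin{align}\label{eq:column}
M'_P=M_P,\qquad
\|M'\|^2\le\|M_P\|^2+r\|M-M_P\|^2=r\|M\|^2+(1-r)\|M_P\|^2.
\end{align}
In particular, $\|M'\|\le\|M\|$.

\medskip\noindent
\textbf{2) Two diagonals.}
Let $B$ be Hermitian and traceless. By Eq.~\eqref{eq:overlap},
\[
\Tr(B_YB_Z)=2^{-n}\sum_{a,b}\bra{a_Y}B\ket{a_Y}\bra{b_Z}B\ket{b_Z}
=2^{-n}(\Tr B)^2=0.
\]
Since also $\Tr(BB_P)=\|B_P\|^2$, expanding $\|B-B_Y-B_Z\|^2\ge0$ gives
\begin{align}\label{eq:unbiased}
\|B_Y\|^2+\|B_Z\|^2\le\|B\|^2.
\end{align}

\medskip\noindent
\textbf{3) The circuit.}
At any point of the circuit, call the average state minus $\mm$ the
\textit{deviation}; it is Hermitian and traceless. Each column fixes $\mm$ and
is independent of the state that enters it, so it acts on the deviation by the
map $M\mapsto M'$ of Step~1. In a given layer, let $A$, $B$ and $C$ be the
deviations after the first, second and third columns. Then
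\begin{align}\label{eq:layer}
\|C\|^2\;\le\;r\|B\|^2+(1-r)\|B_Z\|^2
\;\le\;\|B\|^2-(1-r)\|B_Y\|^2\;\le\;r\|A\|^2.
\end{align}
The first inequality is Eq.~\eqref{eq:column} for the $Z$-column $B\mapsto C$.
The second is Eq.~\eqref{eq:unbiased}. The third is Eq.~\eqref{eq:column} for
the $Y$-column $A\mapsto B$, where $A_Y=B_Y$.

The first column of a layer does not increase the norm of the deviation, and
conjugation by $E_d$ preserves it. The initial state is pure, so the initial
deviation has squared norm $1-2^{-n}$. Hence
$\|\bar\rho-\mm\|^2\le(1-2^{-n})r^D$, and Eq.~\eqref{eq:divergence} gives the
theorem.
\end{proof}

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

\begin{proof}
For the last two columns of each layer, condition~\eqref{eq:condition} supplies
the bound in Eq.~\eqref{eq:gaussian}. For the first column that bound holds
trivially with $1$ in place of $r$, so this column still does not increase the
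norm. The rest of Appendix~\ref{app:main} is unchanged.

For equality, take all $E_d=I$. Let each angle vector be zero with probability
$\sqrt r$ and uniform on $[0,2\pi)^n$ otherwise. Then
$\E\,\e^{i\bm v\cdot\bm\theta}=\sqrt r$ for all nonzero
$\bm v\in\{-1,0,1\}^n$, so a $P$-column acts by $M'=M_P+\sqrt r\,(M-M_P)$. The
initial deviation $M$ is traceless and diagonal in the $Z$-basis, so $M_Z=M$
and, by Eq.~\eqref{eq:overlap}, $M_Y=0$. Every $Z$-column therefore fixes it,
and every $Y$-column multiplies it by $\sqrt r$. Thus
$\|\bar\rho-\mm\|^2=(1-2^{-n})r^D$, which gives equality by
Eq.~\eqref{eq:divergence}.
\end{proof}

\end{document}
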